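\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\title{The Careless Coupon Collector with Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Careless Coupon Collector's Problem of Cruciani and Dudeja, one of $n$ coupons is drawn in every round, and each coupon in the collection is then lost with probability $p$.
We ask how much a collector who may choose the draws must be told about the losses.
The collector sees only $b$ bits per round, sent at a steady rate by an advisor who knows all past losses.
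For all $0<p\le 1/n$ and $b\ge0$, we prove that the optimal expected completion time $\tau$ satisfies
\[
\ln\tau=\Theta\Big(\ln n+\frac{n^2p\,e^{-\beta}}{1+\beta}\Big),
\qquad \beta=\frac{b\ln2}{np}.
\]
We also find the leading constant when $\beta\to\infty$ and the second term is $\omega(\ln n)$.
In particular, one bit per round raises the largest loss probability that allows polynomial time from order $\frac{\ln n}{n^2}$ to $\frac{1+o(1)}{n\log_2n}$.
The lower bound rests on a hypercontractive inequality for monotone functions.
Finally, without advice and for every $0<p<1$, we show that round robin is stochastically optimal and that $\tau=\sum_{k=1}^n(1-p)^{-k(k+1)/2}$.
\end{abstract}

\section{Introduction}

A collector who draws uniformly from $n$ coupons needs about $n\ln n$ rounds to obtain all of them, and one who may choose needs $n$.
Cruciani and Dudeja~\cite{CD} recently introduced the Careless Coupon Collector's Problem (CCCP), in which every uniform draw is followed by the independent loss of each held coupon with probability $p$.
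Their bounds show that the expected completion time is super-polynomial as soon as $p=\omega(\ln n/n^2)$.

This threshold is very low.
Around it, only one coupon is lost every $n/\ln n$ rounds or so, and there are far more draws than are needed to replace the losses.
What the collector lacks is the knowledge of which coupons are gone.
In this paper we let the collector choose the draws and ask: \textit{how much must a careless collector be told about the losses in order to finish in a given time?}
The question has no counterpart in the classical problem, where the past draws determine the collection.

\paragraph*{Formal definition of CCCP with advice}
Let $n\ge2$, $0<p<1$, $q:=1-p$ and $[n]:=\{1,\dots,n\}$.
Let $L_1,L_2,\dots$ be independent random subsets of $[n]$, each containing every coupon independently with probability $p$.
If $C_t$ is the coupon drawn in round $t$, the collection and its \textit{hitting time} are
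\[
S_0=\emptyset,\qquad S_t=(S_{t-1}\cup\{C_t\})\setminus L_t,\qquad T:=\min\{\,t:S_t=[n]\,\}.
\]
The draws are made by a \textit{protocol of rate} $b\ge0$, which consists of:
\begin{itemize}
\item fixed integer message lengths $b_1,b_2,\ldots\ge0$, whose sum over any $\ell$ consecutive rounds is at most $\lceil b\ell\rceil$;
\item an \textit{advisor}, who in round $t$ sends a message $M_t\in\{0,1\}^{b_t}$ determined by $L_1,\dots,L_{t-1}$;
\item a \textit{collector}, whose draw $C_t$ is determined by $M_1,\dots,M_t$.
\end{itemize}
Both parties may also use a common random seed, independent of the losses, and their memory and computation are unrestricted.
The rate may be fractional, but unused bits cannot be saved for later.
The original CCCP is a protocol of rate $0$.
We study
\[
\tau=\tau(n,p,b):=\inf\{\,\E[T]:\text{protocols of rate }b\,\}.
\]

\paragraph*{Behavior of the optimal collector}
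For $p\le1/n$ the answer is governed by
\begin{equation}\label{eq:parameters}
c:=np,\qquad \beta:=\frac{b\ln2}{c},\qquad
m:=n\,e^{-\beta-h(c)/c}=n^2p\,(1-c)^{(1-c)/c}\,e^{-\beta},
\end{equation}
where $h(x):=-x\ln x-(1-x)\ln(1-x)$ and $0^0=1$.
Here $c$ is the mean number of losses per round from a full collection, and $\beta$ is the advice per loss, in nats.

The following heuristic, which the proofs do not use, explains $m$.
If $k\ll n$ unknown coupons are missing, it takes about $z\ln(n/k)-h(z)$ nats per round to make a fraction $z$ of the draws useful.
The useful draws balance the losses when $z=c$, that is, when $k=m$.
Below this metastable level the missing coupons are more expensive to describe, and losses outnumber useful draws by a factor of about $1+\ln(m/k)/\beta$.
Passing from $k$ to $k-1$ against this drift costs a factor of about $\exp(-2\ln(m/k)/\beta)$ in probability.
The product over $k\le m$ is about $e^{-2m/\beta}$.
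The difficulty is to show that no protocol does better, although the advice may create arbitrary correlations and may be used long after it is sent.

\paragraph*{Our contributions}
We prove the following.
\begin{itemize}
\item \textbf{No advice:} For all $n$ and $p$, round robin stochastically minimizes $T$ among protocols of rate $0$, and $\tau(n,p,0)=\sum_{k=1}^nq^{-k(k+1)/2}$.
It remains optimal if the collector sees the size of the collection and recognizes duplicates (Section~\ref{sec:blind}).
Thus choice alone leaves the threshold at order $\ln n/n^2$.
\item \textbf{Hitting time with advice:} For $p\le1/n$ we determine the trade-off between advice and time (Section~\ref{sec:advice}):
\begin{itemize}
\item For every $b\ge0$ we have $\ln\tau=\Theta\big(\ln n+\frac{m}{1+\beta}\big)$, with absolute constants (Theorem~\ref{thm:order}).
So the time falls doubly exponentially in the advice rate, until it becomes polynomial.
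\item If $\beta\to\infty$ and $m/\beta=\omega(\ln n)$, then $\ln\tau=(2+o(1))\,m/\beta$ (Theorem~\ref{thm:sharp}).
\item With one bit per round, $\tau$ is polynomial if and only if $\frac1{np}\ge\log_2n-3\log_2\log_2n-O(1)$ (Corollary~\ref{cor:regimes}).
\end{itemize}
\item \textbf{Heavy losses:} If $np\ge1+\eta$ for a fixed $\eta>0$, then no amount of advice changes the order of $\ln\tau$ (Proposition~\ref{prop:heavy}).
\end{itemize}

\paragraph*{Future research directions}
Three questions are left open.
\begin{itemize}
\item For fixed $\beta>0$ we obtain the order of $\ln\tau$, but not its leading constant.
\item We do not determine the effect of advice when $np$ tends to $1$ from above.
\item A collector with advice might also recognize duplicates for free. This can be simulated with one more bit per round, so the order in Theorem~\ref{thm:order} is unchanged when $np$ is bounded below. We do not know whether it changes when $np\to0$.
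\end{itemize}

\subsection{Related work}

For uniform draws, Cruciani and Dudeja~\cite{CD} established metastability, bounded the expected hitting time, and gave an algorithm to compute it.
Long~\cite{Long} proved that for fixed $p$ it is asymptotic to $\frac{n^n}{n!}\,q^{-n(n+1)/2}\prod_{i\ge1}(1-q^i)$.
By Proposition~\ref{prop:mean}, the factor $q^{-n(n+1)/2}$ is exactly the part of this expression that remains when the draws are chosen optimally without advice.
Other loss mechanisms are studied by Attrill and Garoni~\cite{AG} and by Wang and Lu~\cite{WL}.
In all these works the collector has no control over the draws.

A collector who sees every loss resembles a repairman in a series system, whose optimal policies were studied by Katehakis and Derman~\cite{KD} and Frostig~\cite{Frostig}.
For unobserved changes, Cho and Garcia-Molina~\cite{CG} showed that refreshing pages in a fixed order gives better average freshness than refreshing them at random.
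Ahmad et al.~\cite{ALJZK} proved the optimality of a round-robin type policy for sensing positively correlated two-state channels.
Section~\ref{sec:blind} uses an interchange argument of the kind common in that literature, applied to the law of the hitting time.

A budget of advice bits per step appears in online computation~\cite{EFKR}, where the advisor knows the future, and in control under data-rate constraints~\cite{TM}, where the goal is stability.
The closest information-theoretic result we know is due to Lapidoth, Mal\"ar and Wang~\cite{LMW}.
They show that describing a set of relative measure $x$ which covers a Poisson pattern takes $\ln(1/x)$ nats per point.
This is a static counterpart of our factor $e^{-\beta}$, and our protocol uses a random covering code, as theirs does.
Our problem is dynamic, and its answer is determined by rare fluctuations of the losses.

Hypercontractivity entered information theory with Ahlswede and G\'acs~\cite{AhG}, and Liu, van Handel and Verd\'u~\cite{LHV} use its reverse form to prove converses.
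Our inequality is motivated by the entropy bound of Wyner and Ziv~\cite{WZ}, known as Mrs.~Gerber's lemma.
Its reduction to a single coordinate is the standard argument of Bonami~\cite{Bonami} and Beckner~\cite{Beckner}.

\subsection{Applications}

The systems that motivate CCCP in~\cite{CD} choose what to refresh, and they often receive hints.

\paragraph*{Change notifications for crawlers}
Suppose that a crawler fetches one page per round, while a constant number $c\le1$ of pages change per round on average.
Naming each changed page takes about $c\log_2n$ bits per round.
By Corollary~\ref{cor:regimes}, a steady notification feed that yields a fully fresh index in polynomial time can save only $2c\log_2\log_2n+O(1)$ of these bits.

\paragraph*{Monitoring with a counter}
Suppose that a server reconnects one device per round and knows how many devices are down, but not which.
By Theorem~\ref{thm:rr}, the counter is of no use in shortening the time until all devices are up.

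\section{Preliminaries}

Section~\ref{sec:observations} collects some elementary facts.
Section~\ref{sec:hyper} proves the inequality behind the lower bound.

\subsection{Some observations on protocols}\label{sec:observations}

We let protocols run past time $T$.
The set $D_t:=[n]\setminus S_t$ of missing coupons satisfies
\[
D_t=(D_{t-1}\setminus\{C_t\})\cup L_t .
\]

\begin{observation}\label{obs:basic}
Every protocol has $T\ge n$, and $\tau(n,p,b)$ is non-increasing in $b$.
For $p\le1/n$, the inequalities $-c\le(1-c)\ln(1-c)\le0$ give
\[
n^2p\,e^{-\beta-1}\le m\le n^2p\,e^{-\beta}.
\]
\end{observation}

\begin{lemma}\label{lem:union}
If $\Pr(D_t=\emptyset)\le\rho$ for every $t\ge n$, then $\E[T]\ge\frac1{2\rho}$.
\end{lemma}
\begin{proof}
A union bound gives $\Pr(T>t)\ge1-t\rho$ for all $t\ge0$.
Hence $\E[T]\ge\int_0^{1/\rho}(1-x\rho)\,dx$.
\end{proof}

\subsection{Hypercontractivity of the losses}\label{sec:hyper}

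Fix $\epsilon>0$.
For $f:2^{[n]}\to[0,\infty)$ and $0<\theta<1$, let
\[
\|f\|_\theta:=\Big(\sum_{D\subseteq[n]}\epsilon^{|D|}f(D)^{1/\theta}\Big)^{\theta},
\qquad
\K f(D):=\E[f(D\cup L_1)].
\]
Thus $\|\cdot\|_\theta$ is the $L^{1/\theta}$ norm for a product measure, and $f(\emptyset)\le\|f\|_\theta$.
We call $f$ \textit{decreasing} if $f(D)\ge f(D')$ whenever $D\subseteq D'$.
The first lemma bounds the effect of a message and a draw on the norm.

\begin{lemma}\label{lem:message}
Let $g_1,\dots,g_N:2^{[n]}\to[0,\infty)$, let $i_1,\dots,i_N\in[n]$, and let $f(D):=\max_jg_j(D\setminus\{i_j\})$.
Then
\[
\|f\|_\theta\le\big(N(1+\epsilon)\big)^\theta\max_j\|g_j\|_\theta .
\]
\end{lemma}
\begin{proof}
Bounding the maximum by a sum, we get
\[
\|f\|_\theta^{1/\theta}
\le\sum_j(1+\epsilon)\sum_{D\not\ni i_j}\epsilon^{|D|}g_j(D)^{1/\theta}
\le(1+\epsilon)\sum_j\|g_j\|_\theta^{1/\theta}.\qedhere
\]
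\end{proof}

The second lemma bounds the effect of the losses.

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
Let $\theta,w\in(0,1)$ and $\delta>0$ satisfy
\begin{equation}\label{eq:condition}
\frac{\theta\epsilon w\,(1-w^\delta)}{(1+\epsilon w)^2}\ge p,
\end{equation}
and let $\theta':=q\theta/(1+\delta)$.
Then every decreasing $f:2^{[n]}\to[0,\infty)$ satisfies
\[
\|\K f\|_{\theta'}\le\Lambda^n\|f\|_\theta,
\qquad\text{where }\Lambda:=\exp\big(-p\,(1-(\theta w/e)^\theta)\big).
\]
\end{lemma}
\begin{proof}
We first treat a single coupon.
By homogeneity we may assume that $f(\emptyset)=1$ and $f(\{1\})=z\in[0,1]$.
Then $\K f(\emptyset)=q+pz$ and $\K f(\{1\})=z$.
Let $y:=z^{1/\theta}$.
The weighted AM--GM inequality gives $q+pz\ge z^p$, so
\[
\Big(\frac z{q+pz}\Big)^{1/\theta'}\le z^{q/\theta'}=y^{1+\delta}.
\]
Hence $\|\K f\|_{\theta'}\le(q+pz)(1+\epsilon y^{1+\delta})^{\theta/(1+\delta)}$, while $\|f\|_\theta=(1+\epsilon y)^\theta$.
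Since $\ln(q+pz)\le-p(1-z)$, we obtain
\begin{equation}\label{eq:twopoint}
\ln\frac{\|f\|_\theta}{\|\K f\|_{\theta'}}\ge p(1-y^\theta)+\theta G(y),
\qquad
G(y):=\ln(1+\epsilon y)-\frac{\ln(1+\epsilon y^{1+\delta})}{1+\delta}.
\end{equation}
We have $G(0)=0$ and
\[
G'(y)=\frac{\epsilon(1-y^\delta)}{(1+\epsilon y)(1+\epsilon y^{1+\delta})}.
\]
This derivative is non-negative on $[0,1]$, and by \eqref{eq:condition} it is at least $p/(\theta w)$ on $[0,w]$.
Therefore $\theta G(y)\ge p\min\{y/w,1\}$.
If $y\ge w$, the lower bound in \eqref{eq:twopoint} is at least $p\ge-\ln\Lambda$.
If $y<w$, the inequality $x^\theta\le1-\theta+\theta x$ at $x=y/(\theta w)$ gives
\[
y^\theta\le(\theta w)^\theta\Big(1-\theta+\frac yw\Big)\le(\theta w/e)^\theta+\frac yw,
\]
and again the lower bound in \eqref{eq:twopoint} is at least $-\ln\Lambda$.

We now argue by induction on $n$.
Write a set as $(x,D')$, where $x$ records whether it contains coupon $n$ and $D'\subseteq[n-1]$.
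Factor $\K=\K_n\K'$ accordingly, and let $g:=\K'f$, which is decreasing in $x$.
With a second subscript indicating the variable in which a norm is taken,
\[
\|\K f\|_{\theta'}
\le\Lambda\,\big\|\,\|g\|_{\theta,x}\big\|_{\theta',D'}
\le\Lambda\,\big\|\,\|g\|_{\theta',D'}\big\|_{\theta,x}
\le\Lambda^n\|f\|_\theta .
\]
The first step is the single-coupon case.
The second is Minkowski's inequality, which applies because $1/\theta'\ge1/\theta$.
The third is the induction hypothesis.
\end{proof}

\section{Collecting without advice}\label{sec:blind}

\textit{Round robin} draws $1,2,\dots,n,1,2,\dots$ in this order.
We compare it with a class larger than the protocols of rate $0$.
In a \textit{counting strategy}, $C_t$ may depend on a random seed and, for all $s<t$, on the size $|S_s|$ and on whether $C_s\in S_{s-1}$.

A \textit{history} is a list of the draws and observations of the first $s$ rounds that has positive probability.
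The conditional law $\nu$ of $S_s$ given the history does not depend on the strategy.
For $i\ne j$, we say that $i$ is \textit{at least as old as} $j$ if $i$ has never been drawn, or if its last draw precedes the last draw of $j$.

\begin{lemma}\label{lem:older}
If $i$ is at least as old as $j$, then for every $A\subseteq[n]\setminus\{i,j\}$,
\[
\Delta(A):=\nu(A\cup\{j\})-\nu(A\cup\{i\})\ge0 .
\]
\end{lemma}
\begin{proof}
If $i$ has never been drawn, then $\nu(A\cup\{i\})=0$.
Otherwise, consider the moment just after the last draw of $j$, before the losses of that round.
Coupon $j$ is then held, so $\Delta\ge0$.
Afterwards the law changes in three ways.
Conditioning on the size, or on the presence of a third coupon, multiplies each $\Delta(A)$ by a non-negative number.
Drawing a third coupon $k$ replaces $\Delta(A)$ by $\Delta(A)+\Delta(A\setminus\{k\})$ if $k\in A$, and by $0$ otherwise.
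The losses replace $\Delta(A)$ by
\[
\sum_{A\subseteq A'\subseteq[n]\setminus\{i,j\}}q^{|A|+1}p^{|A'\setminus A|}\,\Delta(A'),
\]
because the contributions of sets containing both $i$ and $j$ cancel.
Each change preserves $\Delta\ge0$.
\end{proof}

\begin{theorem}[Optimality of round robin]\label{thm:rr}
For every $n\ge2$, $0<p<1$ and $t\ge0$, round robin maximizes $\Pr(T\le t)$ among counting strategies.
\end{theorem}
\begin{proof}
We may fix the seed.
Let \textit{oldest first} be the rule that draws an oldest coupon, breaking ties by smallest index.
After any history it produces a fixed sequence of draws, and from the start it produces round robin.
We show by induction on $r$ that, after any history without completion, it maximizes the probability of completing within $r$ more rounds.
The case $r=0$ is trivial.

Let $i$ be the coupon chosen by oldest first, and suppose that a strategy draws $j\ne i$.
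By induction we may assume that it then follows oldest first, so its later draws form a fixed sequence.
Let $f(S)$ be the probability that this sequence completes in time when $S$ is held just after the first draw.
Coupling the losses shows that $f$ is increasing.
The strategy succeeds with probability $\sum_S\nu(S)f(S\cup\{j\})$.

Now apply the transposition $\pi$ of $i$ and $j$ to all $r$ draws.
By symmetry, the new sequence succeeds with probability $\sum_S\nu(S)f(\pi(S)\cup\{j\})$.
The gain is
\[
\sum_{A\subseteq[n]\setminus\{i,j\}}\Delta(A)\big(f(A\cup\{i,j\})-f(A\cup\{j\})\big),
\]
which is non-negative by Lemma~\ref{lem:older}.
So it is optimal to draw $i$ first, and by induction it is then optimal to continue with oldest first.
\end{proof}

\begin{proposition}\label{prop:mean}
For every $n\ge2$ and $0<p<1$,
\[
\tau(n,p,0)=\sum_{k=1}^nq^{-k(k+1)/2}.
\]
\end{proposition}
\begin{proof}
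By Theorem~\ref{thm:rr} it suffices to compute $\E[T]$ for round robin.
Given a full collection in some round, the collection is full $s$ rounds later with probability $g_s:=\prod_{i=1}^nq^{\min\{i,s\}}$.
We have $g_s=g_n$ for $s\ge n$, and $\Pr(S_t=[n])=g_n$ for $t\ge n$.
The events $\{S_{in}=[n]\}$, $i\ge1$, are independent, so $T$ is almost surely finite.

For $t\ge n$, splitting the event $\{S_t=[n]\}$ according to the value of $T$ gives
\[
g_n=g_n\Pr(T\le t-n)+\sum_{s=0}^{n-1}g_s\Pr(T=t-s).
\]
Thus $\Pr(T>t-n)=\sum_{s<n}(g_s/g_n)\Pr(T=t-s)$.
Summing over $t\ge n$ and using $n\le T<\infty$, we get $\E[T]=\sum_{s<n}g_s/g_n$.
Finally, $g_{n-k}/g_n=q^{-k(k+1)/2}$.
\end{proof}

\section{Hitting time with advice}\label{sec:advice}

In this section we prove the following sharp estimate, with $\beta$ and $m$ as in \eqref{eq:parameters}.

\begin{theorem}[Sharp exponent]\label{thm:sharp}
Along any sequence of parameters $(n,p,b)$ such that
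\begin{equation}\label{eq:regime}
0<p\le\frac1n,\qquad\beta\to\infty,\qquad\frac m{\beta\ln n}\to\infty,
\end{equation}
we have $\ln\tau=(2+o(1))\,m/\beta$.
\end{theorem}

The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
In Section~\ref{sec:regimes} we deduce the order of $\ln\tau$ at all rates.

In the first two of these sections we assume \eqref{eq:regime}.
By Observation~\ref{obs:basic}, this implies $n\to\infty$, $m\to\infty$, $m=o(n)$ and eventually $\beta\le\ln n$.
We fix $\gamma\in(0,1/2)$ and let $\gamma\to0$ only at the end.
Asymptotic notation may depend on $\gamma$, and inequalities are claimed for all sufficiently late terms of the sequence.

\subsection{Upper bound}\label{sec:upper}

The protocol works in blocks of $\ell:=\lceil\gamma m/(c\beta)\rceil$ rounds.
Let $R:=c\ell$, which is the mean of $\sum|L_t|$ over a block.
Then
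\[
R=(1+o(1))\frac{\gamma m}\beta,\qquad \ln n=o(R),\qquad \ln\frac mR=O(\ln\beta),\qquad \lceil R\rceil\le\ell=o(n).
\]
With $\ln^+x:=\max\{\ln x,0\}$, define for real $x$ and integer $k$
\[
u(x):=\ln^+\frac{e^{2\gamma}m}{\max\{x-2R,R\}},
\qquad
J(k):=\Big\lceil\frac R{1+u(k)/\beta}\Big\rceil .
\]
The function $u$ is non-increasing, and $u=O(\ln\beta)$ uniformly.

\begin{lemma}[Codebook]\label{lem:codebook}
There is a list of $2^{\lfloor b\ell\rfloor}$ words in $[n]^\ell$ with the following property.
For every $U\subseteq[n]$, some word contains at least $J(|U|)$ distinct elements of $U$ if $|U|\ge3R$, and at least $\min\{|U|,\lceil R/2\rceil\}$ if $|U|<3R$.
\end{lemma}
\begin{proof}
Let $(k)_j:=k(k-1)\cdots(k-j+1)$.
Call a pair of integers $(k,j)$ \textit{admissible} if $1\le j\le k\le3m$, $j\le\lceil R\rceil$, and
\begin{equation}\label{eq:admissible}
\beta j+\ln\frac{m^j}{(k)_j}\le(\beta-\gamma)R .
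\end{equation}
For such a pair, a uniformly random word contains $j$ distinct elements of a given $k$-set with probability at least
\[
P:=\binom\ell j\frac{(k)_j}{n^j}\Big(1-\frac kn\Big)^\ell .
\]
We use the standard bound $\binom\ell i\ge e^{\ell h(i/\ell)}/(\ell+1)$.
Since $(j-1)/\ell\le c$ and $h$ is concave,
\[
\binom\ell j\ge\frac1\ell\binom\ell{j-1}\ge\frac{e^{(j-1)h(c)/c}}{\ell(\ell+1)}\ge\frac1{n^3}\Big(\frac{ne^{-\beta}}m\Big)^j,
\]
where the last step uses $e^{h(c)/c}=ne^{-\beta}/m\le n$.
Also $(1-k/n)^\ell\ge\exp(-6m\ell/n)\ge\exp(-6Re^{-\beta})$.
Together with \eqref{eq:admissible}, this gives $P\ge e^{-(\beta-\gamma)R-o(R)}$.

Choose the $2^{\lfloor b\ell\rfloor}\ge e^{\beta R}/2$ words independently and uniformly.
For a given admissible pair and a given $k$-set, all of them fail with probability at most $\exp(-e^{\gamma R-o(R)})\le e^{-2n}$.
There are at most $n2^n$ choices of the set and of $j$, so some list works for all of them.
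For this list and any admissible $(k,j)$, every set with at least $k$ elements shares $j$ elements with some word.

It remains to exhibit admissible pairs.
Let $3R\le k\le3m$, $j=J(k)$ and $u=u(k)$.
Since $(k)_j\ge(k-2R)^j$, the left side of \eqref{eq:admissible} is at most
\[
j(\beta+u-2\gamma)
\le\Big(\frac{\beta R}{\beta+u}+1\Big)(\beta+u-2\gamma)
=\beta R-(2-o(1))\gamma R,
\]
where we used $u=o(\beta)$ and $\beta=o(R)$.
So $(k,J(k))$ is admissible.
This also covers sets larger than $3m$, because $u$ vanishes on $[3m-1,\infty)$ and $J$ is constant there.

Finally, let $1\le j\le\lceil R/2\rceil$.
We have $j!\ge(j/e)^j$, and $x\ln(em/x)$ increases on $(0,m]$.
Hence for the pair $(j,j)$ the left side of \eqref{eq:admissible} is at most $\lceil R/2\rceil(\beta+O(\ln\beta))$, and this pair is admissible too.
\end{proof}

We can now describe the protocol.
It uses $b_t:=\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$, so it has rate $b$ and every block carries at least $\lfloor b\ell\rfloor$ bits.
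Block $i\ge0$ consists of rounds $i\ell+1,\dots,(i+1)\ell$.
In it the collector draws the letters of a word $A_i$, where $A_0$ is arbitrary.
We also write $A_i$ for the set of these letters.

At the start of block $i$, the advisor computes the set $U_i:=D_{i\ell}\setminus A_i$ of missing coupons that are not about to be drawn.
The advisor selects the word $A_{i+1}$ that Lemma~\ref{lem:codebook} provides for $U_i$, and transmits its index during block $i$.
If $W_i$ is the union of the sets $L_t$ over block $i$, then
\begin{equation}\label{eq:recursion}
D_{(i+1)\ell}\subseteq U_i\cup W_i,
\qquad
U_{i+1}\subseteq(U_i\setminus A_{i+1})\cup W_i .
\end{equation}

\begin{lemma}\label{lem:drift}
Given any past at the start of a block, the expected number of further blocks until $|U_i|<3R$ is at most $\exp\big((2e^{2\gamma}+o(1))\,m/\beta\big)$.
\end{lemma}
\begin{proof}
Define
\[
\alpha(x):=\frac{u(x)/\beta+1/n}{1/2-p},
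\qquad
\psi(x):=\int_0^x\exp\Big(\int_y^n\alpha(z-5R)\,dz\Big)\,dy .
\]
The function $\psi$ is non-negative, increasing and concave on $[0,\infty)$, and $\psi'\ge1$ on $[0,n]$.

Suppose that $|U_i|=k\ge3R$, and write $\alpha=\alpha(k)$.
Let $N$ be the sum of $|L_t|$ over block $i$.
It is binomial with parameters $n\ell$ and $p$, and it is independent of the past.
By \eqref{eq:recursion}, $|U_{i+1}|\le k+X$, where $X:=N-J(k)\ge-k$.
Using $\ln(1-x)\ge-x/(1-x)$ and $1/(1-e^{-\alpha})\ge1/\alpha+1/2$, we get
\[
\ln\E[e^{-\alpha N}]=n\ell\ln\big(1-p(1-e^{-\alpha})\big)
\ge-\frac{\alpha R}{1+\alpha(1/2-p)}
=-\frac{\alpha R}{1+u(k)/\beta+1/n}.
\]
Since $J(k)\ge R/(1+u(k)/\beta)$ and $u(k)/\beta=o(1)$, it follows that
\begin{equation}\label{eq:mgf}
\E[e^{-\alpha X}]\ge1+\frac{\alpha R}{2n}.
\end{equation}

For $z\le k+5R$ we have $\alpha(z-5R)\ge\alpha$.
Hence $\psi'(k+x)\le\psi'(k)e^{-\alpha x}$ for $0\le x\le5R$, and the reverse inequality holds for $-k\le x\le0$.
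Integrating gives, in both cases,
\[
\psi(k+x)-\psi(k)\le\psi'(k)\,\frac{1-e^{-\alpha x}}\alpha .
\]
If $X>5R$, concavity gives instead $\psi(k+X)-\psi(k)\le\psi'(k)X\le\psi'(k)n^2$.
This case has probability at most $e^{-5R}\,\E[e^N]\le e^{-3R}$.
Combining these bounds with \eqref{eq:mgf},
\[
\E[\psi(k+X)]-\psi(k)\le\psi'(k)\Big(-\frac R{2n}+n^2e^{-3R}\Big)\le-\frac1n .
\]
By optional stopping, the expected number of blocks until $|U_i|<3R$ is at most $n\psi(n)\le n^2\psi'(0)$.
Finally,
\[
\int_0^nu(z-5R)\,dz\le8R\,u(0)+\int_0^\infty\ln^+\frac{e^{2\gamma}m}x\,dx=(e^{2\gamma}+o(1))\,m .
\]
So $\ln\psi'(0)\le(2e^{2\gamma}+o(1))\,m/\beta$, and the factor $n^2$ is absorbed by \eqref{eq:regime}.
\end{proof}

\begin{proposition}\label{prop:upper}
Under \eqref{eq:regime}, $\ln\tau\le(2+o(1))\,m/\beta$.
\end{proposition}
\begin{proof}
Divide the run into attempts.
An attempt lasts until $|U_i|<3R$, and then through the seven blocks $i,\dots,i+6$.
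Suppose that $W_i,\dots,W_{i+6}$ are all empty.
Then Lemma~\ref{lem:codebook} and \eqref{eq:recursion} give $U_{i+6}=\emptyset$, and hence $D_{(i+7)\ell}=\emptyset$.
Whatever the past, this happens with probability $q^{7n\ell}=e^{-(7+o(1))R}$.

The expected number of attempts is therefore at most $e^{(7+o(1))R}$, and Lemma~\ref{lem:drift} bounds the conditional expected length of each.
Since a block has at most $n$ rounds,
\[
\ln\E[T]\le(2e^{2\gamma}+7\gamma+o(1))\,\frac m\beta .
\]
Now let $\gamma\to0$.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

We fix a round $t$ and follow the probability that $D_t=\emptyset$ backwards in time, as a function of the missing set.
At each step Lemma~\ref{lem:hyper} shrinks a norm of this function, and Lemma~\ref{lem:message} limits how much the advisor can win back.

\begin{lemma}\label{lem:backward}
Let $\epsilon>0$ and $1\le r\le t$.
For $0\le i<r$, let $(\theta_i,w_i,\delta_i)$ satisfy the hypotheses of Lemma~\ref{lem:hyper}, with $\theta_{i+1}=q\theta_i/(1+\delta_i)$.
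Let $B:=\beta+\ln(1+\epsilon)/c$.
Then every protocol of rate $b$ satisfies
\[
\ln\Pr(D_t=\emptyset)\le1-c\sum_{i=0}^{r-1}\Big(1-(\theta_iw_i/e)^{\theta_i}-\theta_iB\Big).
\]
\end{lemma}
\begin{proof}
It suffices to prove the bound for each value of the seed, so let $C_s$ be a function of the first $s$ messages.
For $s\le t$ and every sequence $\mu$ of $s$ messages, define $f_{s,\mu}$ by
\[
f_{t,\mu}(D):=\mathbf 1\{D=\emptyset\},
\qquad
f_{s-1,\mu}(D):=\max_{M\in\{0,1\}^{b_s}}(\K f_{s,\mu M})\big(D\setminus\{C_s(\mu M)\}\big).
\]
By backward induction, all these functions are decreasing, and the conditional probability of $D_t=\emptyset$ given the first $s$ rounds is at most $f_{s,M_1\cdots M_s}(D_s)$.
Let $F_i:=\max_\mu\|f_{t-i,\mu}\|_{\theta_i}$.
Then $F_0=1$ and
\[
\Pr(D_t=\emptyset)\le\max_\mu f_{t-r,\mu}(\emptyset)\le F_r .
\]
Lemmas~\ref{lem:message} and~\ref{lem:hyper}, with $\theta_{i+1}\le\theta_i$, give
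\[
\ln F_{i+1}\le\ln F_i+\theta_i\big(b_{t-i}\ln2+\ln(1+\epsilon)\big)-c\big(1-(\theta_iw_i/e)^{\theta_i}\big).
\]
The partial sums $\sum_{i<j}(b_{t-i}-b)$ are at most $1$, and the $\theta_i$ are positive and decreasing.
Summation by parts therefore gives $\sum_{i<r}\theta_i(b_{t-i}-b)\le\theta_0\le1$.
Since $b\ln2+\ln(1+\epsilon)=cB$, the claim follows by summing over $i$.
\end{proof}

\begin{proposition}\label{prop:lower}
Under \eqref{eq:regime}, $\ln\tau\ge(2-o(1))\,m/\beta$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:backward} with
\[
\epsilon:=\begin{cases}c/(1-c)&\text{if }c\le1/(1+\gamma),\\ 1/\gamma&\text{otherwise.}\end{cases}
\]
In both cases $\epsilon\le2c/\gamma$, so $B=\beta+O(1)$.
Let
\[
\tilde m:=n\epsilon e^{-B}=n\epsilon(1+\epsilon)^{-1/c}e^{-\beta},
\qquad
\kappa:=\gamma^\gamma(1+\gamma)^{-1-\gamma}<1 .
\]
In the first case $\tilde m=m$.
In the second, $1/c<1+\gamma$ gives $\tilde m\ge\kappa ne^{-\beta}$.
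So $\tilde m\ge\kappa m$ in both cases, and in particular $\tilde m\to\infty$.

For $v\in[\gamma,1/\gamma]$, set
\[
\theta:=\frac{2v}{B^2},
\qquad
w:=\frac{e^{-B-v}}\theta,
\qquad
\delta:=\frac{(1+\gamma)\,c\,e^v}{B\tilde m}.
\]
All estimates below are uniform in $v$.
The quantities $\theta$, $w$, $\epsilon w$ and $\delta B$ tend to $0$, and $\ln(1/w)=(1+o(1))B$.
Hence $1-w^\delta=(1+o(1))\delta B$, and
\[
\frac{\theta\epsilon w(1-w^\delta)}{(1+\epsilon w)^2}
=(1+o(1))\,\frac{\tilde me^{-v}}n\,\delta B=(1+\gamma+o(1))\,p .
\]
So \eqref{eq:condition} holds.
Moreover $\theta w/e=e^{-(B+1+v)}$, and $1-e^{-x}\ge x-x^2/2$ gives
\begin{equation}\label{eq:gain}
1-(\theta w/e)^\theta-\theta B\ge\theta\Big(1+v-v\,\frac{(B+1+v)^2}{B^2}\Big)=(1-o(1))\,\theta .
\end{equation}

Start from $v_0:=1/\gamma$.
As long as $v_i\ge\gamma$, let $\theta_i,w_i,\delta_i$ be the values at $v_i$, and set $v_{i+1}:=qv_i/(1+\delta_i)$.
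Let $r$ be the first index with $v_r<\gamma$, and let $\theta_r:=2v_r/B^2$.
Since $\delta_i\ge c/(B\tilde m)$ and $\epsilon=O(c)$,
\[
r=O(B\tilde m/c)=O(nBe^{-B})=o(n).
\]
Thus Lemma~\ref{lem:backward} applies to every $t\ge n$.

We have $p/\delta_i\le\epsilon Be^{-B}=o(1)$, so $v_i-v_{i+1}=(1+o(1))\,v_i\delta_i=o(1)$.
Therefore
\[
c\sum_{i<r}\theta_i
=(1+o(1))\frac{2\tilde m}{(1+\gamma)B}\sum_{i<r}e^{-v_i}(v_i-v_{i+1})
=(1+o(1))\frac{2\tilde m}{(1+\gamma)B}\int_\gamma^{1/\gamma}e^{-v}\,dv .
\]
Combining this with \eqref{eq:gain} and Lemmas~\ref{lem:backward} and~\ref{lem:union}, we obtain
\[
\ln\tau\ge\Big(\frac{2\kappa\,(e^{-\gamma}-e^{-1/\gamma})}{1+\gamma}-o(1)\Big)\frac m\beta .
\]
The constant tends to $2$ as $\gamma\to0$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} prove Theorem~\ref{thm:sharp}.

\subsection{Regimes}\label{sec:regimes}

We now drop assumption \eqref{eq:regime}.
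Monotonicity in $b$ and the exact solution at $b=0$ extend Theorem~\ref{thm:sharp} to every rate, up to constant factors in the exponent.

\begin{theorem}[Trade-off between advice and time]\label{thm:order}
For all $n\ge2$, $0<p\le1/n$ and $b\ge0$,
\[
\ln\tau(n,p,b)=\Theta\Big(\ln n+\frac{n^2p\,e^{-\beta}}{1+\beta}\Big),
\]
where the implied constants are absolute.
\end{theorem}
\begin{proof}
There is an absolute constant $K\ge1$ such that
\begin{equation}\label{eq:finite}
\frac m\beta\le\ln\tau\le\frac{3m}\beta
\qquad\text{whenever }\beta\ge K\text{ and }m\ge K\beta\ln n .
\end{equation}
Otherwise, counterexamples for $K=1,2,\dots$ would form a sequence contradicting Theorem~\ref{thm:sharp}.
Observation~\ref{obs:basic} and Proposition~\ref{prop:mean} give, for every $b$,
\begin{equation}\label{eq:crude}
\ln n\le\ln\tau\le\ln n+n^2\ln(1/q),
\end{equation}
and here $\ln(1/q)\le2p$ because $p\le1/2$.

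Fix $n$ and $p$, and regard $m=m(\beta)=\Theta(n^2pe^{-\beta})$ and $\tau$ as functions of $\beta$.
If $m(K)<K^2\ln n$, then $n^2p=O(\ln n)$ and \eqref{eq:crude} proves the claim.
Otherwise, let $\beta_1\ge K$ solve $m(\beta_1)=K\beta_1\ln n$.
There are three ranges.
\begin{enumerate}
\item If $\beta\le K$, then $\ln\tau\ge m(K)/K=\Omega(n^2p)$ by monotonicity and \eqref{eq:finite}. With \eqref{eq:crude}, this gives $\ln\tau=\Theta(\ln n+n^2p)$.
\item If $K\le\beta\le\beta_1$, then $m/\beta\ge\ln n$, and \eqref{eq:finite} is the claim.
\item If $\beta\ge\beta_1$, then $m/\beta\le K\ln n$, and $\ln n\le\ln\tau\le3K\ln n$ by monotonicity.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:regimes}
Let $n\to\infty$ and $0<p\le1/n$.
\begin{enumerate}
\item \textbf{No advice:} $\tau(n,p,0)=n^{O(1)}$ if and only if $p=O(\ln n/n^2)$.
\item \textbf{One bit per round:} $\tau(n,p,1)=n^{O(1)}$ if and only if
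$\frac1{np}\ge\log_2n-3\log_2\log_2n-O(1)$.
If $p=\frac\lambda{n\log_2n}$ for a constant $\lambda>1$, then
\[
\ln\tau(n,p,1)=(1+o(1))\,\frac{2\lambda^2\,n^{1-1/\lambda}}{e\,\ln n\,\log_2n}.
\]
\item \textbf{Constant loss rate:} For a constant $c\in(0,1]$, $\tau(n,c/n,b)=n^{O(1)}$ if and only if
$b\ge c\,(\log_2n-2\log_2\log_2n)-O(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:order}, $\tau$ is polynomial exactly when $n^2pe^{-\beta}/(1+\beta)=O(\ln n)$.
For $b=0$ this is the first claim.
Let $x:=b/(np)$.
The left side has order $n2^{-x}/x^2$ in the second case, and order $n2^{-x}/(1+x)$ in the third.
These expressions have order $\ln n$ at $x=\log_2n-3\log_2\log_2n$ and at $x=\log_2n-2\log_2\log_2n$, respectively.
Lowering $x$ by $s$ multiplies them by at least $2^s$, which gives both thresholds.

For $p=\lambda/(n\log_2n)$ and $b=1$, we have $\beta=(\ln n)/\lambda$ and $m=(1+o(1))\,\lambda n^{1-1/\lambda}/(e\log_2n)$.
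Hence Theorem~\ref{thm:sharp} applies.
\end{proof}

We close with heavy losses, where the collector is short of draws whatever the advice.

\begin{proposition}\label{prop:heavy}
Fix $\eta>0$.
As $n\to\infty$, uniformly over $(1+\eta)/n\le p<1$ and $b\ge0$,
\[
\ln\tau(n,p,b)=\Theta\big(n^2\ln(1/q)\big),
\]
with constants that depend only on $\eta$.
\end{proposition}
\begin{proof}
The upper bound follows from \eqref{eq:crude}, which holds for every $p$.
For the lower bound, let $\lambda:=n\ln(1/q)\ge1+\eta$ and $\xi:=1-\frac{1+\ln(1+\eta)}{1+\eta}\in(0,1)$.
Since $(1+\ln\lambda)/\lambda$ decreases on $[1,\infty)$, we have $\lambda-1-\ln\lambda\ge\xi\lambda$.
Let $s:=\lfloor\xi n/2\rfloor$ and $x:=s/n$, so that $\xi/4\le x\le\xi/2$ for large $n$.

If $D_t=\emptyset$ for some $t\ge n$, then every coupon in $L_{t-s+1}\cup\dots\cup L_t$ is among the last $s$ draws.
So this union has at most $xn$ elements.
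Its size is binomial with parameters $n$ and $y:=1-e^{-\lambda x}$.
We have $y\le\lambda x$, and also $y\ge\lambda x/(1+\lambda x)\ge x$, because $x\le\xi\le1-1/\lambda$.
The Chernoff bound gives $\Pr(D_t=\emptyset)\le e^{-nI}$, where
\[
I=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}
\ge x(\lambda-1-\ln\lambda-\lambda x)\ge\frac{\xi^2\lambda}8 .
\]
Lemma~\ref{lem:union} completes the proof.
\end{proof}

\begin{thebibliography}{LvHV19}

\bibitem[AG76]{AhG}
R.~Ahlswede and P.~G\'acs.
Spreading of sets in product spaces and hypercontraction of the Markov operator.
\textit{Annals of Probability}, 4(6), 1976.

\bibitem[AG26]{AG}
L.~J. Attrill and T.~M. Garoni.
The clumsy coupon collector's problem.
arXiv:2605.14206, 2026.

\bibitem[ALJ$^+$09]{ALJZK}
S.~H.~A. Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and B.~Krishnamachari.
Optimality of myopic sensing in multichannel opportunistic access.
\textit{IEEE Transactions on Information Theory}, 55(9), 2009.

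\bibitem[Bec75]{Beckner}
W.~Beckner.
Inequalities in Fourier analysis.
\textit{Annals of Mathematics}, 102(1), 1975.

\bibitem[Bon70]{Bonami}
A.~Bonami.
\'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\textit{Annales de l'Institut Fourier}, 20(2), 1970.

\bibitem[CD26]{CD}
E.~Cruciani and A.~Dudeja.
The careless coupon collector's problem.
arXiv:2602.20705, 2026.

\bibitem[CG03]{CG}
J.~Cho and H.~Garcia-Molina.
Effective page refresh policies for web crawlers.
\textit{ACM Transactions on Database Systems}, 28(4), 2003.

\bibitem[EFKR11]{EFKR}
Y.~Emek, P.~Fraigniaud, A.~Korman, and A.~Ros\'en.
Online computation with advice.
\textit{Theoretical Computer Science}, 412(24), 2011.

\bibitem[Fro99]{Frostig}
E.~Frostig.
Optimal repair of a series system with fixed repair times.
\textit{Probability in the Engineering and Informational Sciences}, 13(4), 1999.

\bibitem[KD84]{KD}
M.~N. Katehakis and C.~Derman.
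Optimal repair allocation in a series system.
\textit{Mathematics of Operations Research}, 9(4), 1984.

\bibitem[LMW11]{LMW}
A.~Lapidoth, A.~Mal\"ar, and L.~Wang.
Covering point patterns.
arXiv:1102.3080, 2011.

\bibitem[Lon26]{Long}
C.~D. Long.
Clumsy and careless: stationary-entry flux in non-monotone coupon collectors.
arXiv:2605.14511, 2026.

\bibitem[LvHV19]{LHV}
J.~Liu, R.~van Handel, and S.~Verd\'u.
Second-order converses via reverse hypercontractivity.
\textit{Mathematical Statistics and Learning}, 2(2), 2019.

\bibitem[TM04]{TM}
S.~Tatikonda and S.~Mitter.
Control under communication constraints.
\textit{IEEE Transactions on Automatic Control}, 49(7), 2004.

\bibitem[WL26]{WL}
S.~Wang and Z.~Lu.
On completion times under memoryless catastrophe.
arXiv:2609.16566, 2026.

\bibitem[WZ73]{WZ}
A.~D. Wyner and J.~Ziv.
A theorem on the entropy of certain binary sequences and applications: Part~I.
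\textit{IEEE Transactions on Information Theory}, 19(6), 1973.

\end{thebibliography}

\end{document}
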